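\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\real}{\mathbb{R}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\def\bdf{\boldsymbol{f}}
\def\bx{\boldsymbol{x}}
\def\bD{\boldsymbol{D}}
\def\bE{\boldsymbol{E}}
\def\bF{\boldsymbol{F}}
\def\bI{\boldsymbol{I}}
\def\bR{\boldsymbol{R}}
\def\bS{\boldsymbol{S}}
\def\bU{\boldsymbol{U}}
\def\bV{\boldsymbol{V}}
\def\bX{\boldsymbol{X}}
\def\bY{\boldsymbol{Y}}

\newtheorem{prop}{Proposition}[section]

\title{Identifying Supervised Integrated Factor Models by Regression Between Views}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Factor models for multi-view data split the signal into a part shared by all views and parts specific to each view. The split can be interpreted only if the distribution of the data determines it. Li and Jung proved that it does in their supervised integrated factor analysis (SIFA) model, under a linear independence condition on the loadings. We give a simpler proof of their full result, with unknown ranks and arbitrary covariate functions. Regress the noise-free signal of one view on that of another: the explained covariance is exactly the joint covariance, and the residual covariance is exactly the individual one. This follows from one line of algebra, and it replaces the rank equations, the comparison of column spaces and the rank inequality of the original proof. It also expresses the parameters explicitly through the first two moments of the data.
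\end{abstract}

\section{Introduction}

Many studies record several groups of variables, or views, on each subject. An example is gene expression measured in several tissues of the same donors. A basic task is to tell the variation common to all views from the variation found in only one.

The supervised integrated factor analysis (SIFA) model of \citet{li2017} does this with joint and individual latent factors whose means depend on covariates. The main theoretical result of that paper, its Proposition 2.1, states that the model is identifiable up to signs when the joint and individual loadings in each view are linearly independent and fewer in number than the variables. It also states that such a model has the smallest joint rank among all models with the same distribution.

The difficulty lies in the covariance matrix of a single view, where the joint and individual parts appear only through their sum. Li and Jung separate them by comparing two equivalent parameter sets in three stages. They solve a system of rank equations to show that the ranks agree. They use the cross-covariances to show that the joint loadings span the same space in each view. They then apply a lower bound on the rank of a sum \citep[Corollary 18.5.5]{harville1997} to show that the two joint covariances differ by a matrix of rank zero.

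In this paper, we replace all three stages by one linear equation, the normal equation for regressing the signal of one view on the signal of another. Any solution of this equation yields the joint covariance directly. The ranks need not be matched beforehand, and are read off at the end. The remaining steps, which concern the noise variances, the eigenvectors, the means and the minimal joint rank, take a few lines each and follow \citet{li2017}.

Related uniqueness questions go back to inter-battery factor analysis \citep{tucker1958}. For two views with known communalities, \citet{kristof1965} separates shared from specific factors by rotating a factor solution of the combined variables. For deterministic signal matrices, uniqueness results are given by \citet{lock2013}, \citet{feng2018} and \citet{gaynanova2019}. The proof of \citet{feng2018} intersects the score spaces of the views and projects onto the intersection. To use it here, one must first realize two equivalent covariance models by the same signal matrices, and then check that each model satisfies the conditions on score spaces. Our regression shares the underlying geometry, but needs neither a common realization nor an intersection.

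Two recent papers treat covariance models close to SIFA. \citet[Proposition 1]{stanton2024} obtain the separation under weaker conditions on the loadings, with the numbers of factors fixed in advance. They relate two loading matrices by an orthogonal matrix and show that it is block diagonal. For two views, \citet[Theorem 1]{murden2026} describe all equivalent parameter sets through a nonsingular matrix subject to two semidefinite inequalities. To reach the present result, the first route still needs the equality of the ranks, and the second needs the exclusion of non-orthogonal matrices and the passage to more views. Our argument involves no transformation between parameter sets.

The tools we use are classical. The residual covariance of a regression with a singular covariance matrix is the generalized Schur complement \citep[cf.][]{albert1969}, and recovering the diagonal of a low-rank matrix from its other blocks is familiar in factor analysis \citep{anderson1956}. Our contribution is the short proof obtained by applying these ideas with a diagonal block, whose individual part turns out to drop out.

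Section \ref{sec:model} sets up the model, states the result and explains the regression. Section \ref{sec:discuss} comments on the hypotheses. The complete proof, which relies on none of the results cited above, is in Appendix \ref{sec:proof}.

\section{Integrated Factor Analysis Framework}\label{sec:model}

We begin with the model and its moments, and then turn to identifiability.

\subsection{Model}

There are $K\geq2$ views on $n$ subjects. View $k$ is an $n\times p_k$ matrix $\bY_k$, and the covariates form an $n\times q$ matrix $\bX$. The SIFA model is
\begin{align*}
\bY_k&=\bU_0\bV_{0,k}^T+\bU_k\bV_k^T+\bE_k, && k=1,\ldots,K,\\
\bU_k&=\bdf_k(\bX)+\bF_k, && k=0,1,\ldots,K.
\end{align*}
The joint loading matrix $\bV_{0,k}$ is $p_k\times r_0$, the individual loading matrix $\bV_k$ is $p_k\times r_k$, and $\bV_0=(\bV_{0,1}^T,\ldots,\bV_{0,K}^T)^T$. The function $\bdf_k$ sends a covariate value to a row vector of length $r_k$ and acts on $\bX$ row by row. The rows of $\bF_k$ are $\mathcal N(\0,\bSigma_k)$, the rows of $\bE_k$ are $\mathcal N(\0,\sigma_k^2\bI)$, and all these rows are independent.

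A parameter set $\theta$ consists of the functions $\bdf_k$, the matrices $\bV_k$ and $\bSigma_k$, and the variances $\sigma_k^2$. It is always subject to the {\em basic conditions}: for $k=0,1,\ldots,K$, we have $\bV_k^T\bV_k=\bI$, and $\bSigma_k$ is diagonal with positive, strictly decreasing diagonal entries. The ranks $r_k=r_k(\theta)$ may vary with $\theta$. A rank may be zero, with the usual conventions for empty matrices.

For a subject with covariate value $\bx$, the mean of view $k$ is
\begin{equation}\label{mean}
\bmu_k(\bx)=\bigl(\bdf_0(\bx),\bdf_k(\bx)\bigr)(\bV_{0,k},\bV_k)^T.
\end{equation}
The covariance matrix $\bSigma_\star$ of a row of $(\bY_1,\ldots,\bY_K)$ has diagonal blocks $\bS_{kk}+\sigma_k^2\bI$ and off-diagonal blocks $\bS_{kl}$, where
\begin{equation}\label{blocks}
\bS_{kk}=\bV_{0,k}\bSigma_0\bV_{0,k}^T+\bV_k\bSigma_k\bV_k^T,
\qquad
\bS_{kl}=\bV_{0,k}\bSigma_0\bV_{0,l}^T\quad(k\neq l).
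\end{equation}

\subsection{Identifiability}

The {\em equivalence class} $\Theta$ of a parameter set $\theta_0$ contains the parameter sets, of any ranks, whose likelihood agrees with that of $\theta_0$ for all data. All members of $\Theta$ therefore have the same $\bmu_k$ and the same $\bSigma_\star$. The {\em general conditions} of \citet{li2017} require, for $k=1,\ldots,K$, that
\begin{itemize}
\item[A1.] $\bV_{0,k}$ has rank $r_0$;
\item[A2.] $(\bV_{0,k},\bV_k)$ has linearly independent columns, and $r_0+r_k<p_k$.
\end{itemize}

\begin{prop}[\citealp{li2017}]\label{prop:id}
Suppose that $\theta_0$ satisfies A1 and A2, and let $\Theta$ be its equivalence class.
\begin{itemize}
\item[(i)] Every $\theta\in\Theta$ that satisfies A1 and A2 has the same ranks and parameters as $\theta_0$, apart from simultaneous sign changes of columns of $\bV_k$ and the matching coordinates of $\bdf_k$ $(k=0,1,\ldots,K)$.
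\item[(ii)] Every $\theta\in\Theta$ has $r_0(\theta)\geq r_0(\theta_0)$.
\end{itemize}
\end{prop}

The idea of the proof is as follows. Under A2, the signal in view $l$ reveals both $\bU_0$ and $\bU_l$. Given the covariates, these are independent of the individual factors of any other view $k$. The best prediction of view $k$ from the signal in view $l$ is thus the joint part of view $k$. The coefficient matrix $\bR$ of this prediction solves $\bS_{ll}\bR=\bS_{lk}$, an equation that can be written down without knowing the loadings or the ranks.

{\em Remark: Two conventions of the original statement deserve mention. First, it concerns $K\geq2$; with one view, the joint and individual parameters could simply be exchanged. Second, the functions $\bdf_k$ are identified at those covariate values where the likelihoods are assumed to agree. These are all values when agreement holds for every $\bX$, as in the original proof, and the rows of $\bX$ when the design is fixed.}

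\section{Discussion}\label{sec:discuss}

The proof is constructive. The variance $\sigma_k^2$ is the smallest eigenvalue of the $k$th diagonal block of $\bSigma_\star$, and subtracting $\sigma_k^2\bI$ gives $\bS_{kk}$. Since the normal equation is solvable, $\bR=\bS_{ll}^+\bS_{lk}$ is a solution, where $^+$ denotes the Moore--Penrose inverse. Equation \eqref{joint} below then gives, for any $l\neq k$,
\[
\bV_{0,k}\bSigma_0\bV_{0,k}^T=\bS_{kl}\bS_{ll}^+\bS_{lk},
\qquad
\bV_k\bSigma_k\bV_k^T=\bS_{kk}-\bS_{kl}\bS_{ll}^+\bS_{lk}.
\]
The ranks, loadings and factor variances follow by eigendecomposition, and the covariate functions by solving \eqref{mean}.

To separate view $k$, we use linear independence only in view $l$. Proposition \ref{prop:id} therefore remains true if A1 and the independence in A2 are imposed only on views 1 and 2, while $r_0+r_k<p_k$ is kept for all views. In the proof, take $l\in\{1,2\}\setminus\{k\}$, obtain $\bdf_0$ from $\bmu_1$, and use $\bdf_k=(\bmu_k-\bdf_0\bV_{0,k}^T)\bV_k$. For fixed ranks, the separation of the covariances in this situation is already covered by \citet{stanton2024}. Some independence is needed: \citet{murden2026} give a two-view example with equal joint and individual loadings in which the split is not unique.

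\appendix
\section{Proof of Proposition \ref{prop:id}}\label{sec:proof}

\begin{proof}
Call a quantity {\em determined} if it is the same for all members of $\Theta$ that satisfy A1 and A2. The moments $\bmu_k$ and $\bSigma_\star$ are determined. In the first three steps, the parameters are those of an arbitrary such member.

\medskip\noindent{\bf Noise Variances:}
By \eqref{blocks}, $\bS_{kk}$ is positive semidefinite with rank at most $r_0+r_k<p_k$. Hence $\sigma_k^2$ is the smallest eigenvalue of the block $\bS_{kk}+\sigma_k^2\bI$ of $\bSigma_\star$. Thus every $\sigma_k^2$ is determined, and so is every $\bS_{kl}$, including those with $k=l$.

\medskip\noindent{\bf Joint and Individual Covariances:}
Fix a view $k$ and choose another view $l$. For any $p_l\times p_k$ matrix $\bR$, \eqref{blocks} gives
\[
\bS_{ll}\bR-\bS_{lk}
=\bV_{0,l}\bSigma_0\bigl(\bV_{0,l}^T\bR-\bV_{0,k}^T\bigr)+\bV_l\bSigma_l\bigl(\bV_l^T\bR\bigr).
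\]
The columns of $(\bV_{0,l},\bV_l)$ are independent and $\bSigma_0,\bSigma_l$ are invertible, so
\begin{equation}\label{key}
\bS_{ll}\bR=\bS_{lk}
\quad\Longleftrightarrow\quad
\bV_{0,l}^T\bR=\bV_{0,k}^T\ \text{ and }\ \bV_l^T\bR=\0.
\end{equation}
The system on the right has a solution because $(\bV_{0,l},\bV_l)^T$ has full row rank. The equation on the left has determined coefficients, so one solution $\bR$ serves for all members of $\Theta$ that satisfy A1 and A2. Consequently
\begin{equation}\label{joint}
\bV_{0,k}\bSigma_0\bV_{0,k}^T=\bV_{0,k}\bSigma_0\bV_{0,l}^T\bR=\bS_{kl}\bR
\end{equation}
is determined, and so is $\bV_k\bSigma_k\bV_k^T=\bS_{kk}-\bS_{kl}\bR$. The matrix $\bV_0\bSigma_0\bV_0^T$ is determined too, since its diagonal blocks are given by \eqref{joint} and its other blocks are the $\bS_{kl}$.

\medskip\noindent{\bf Ranks, Loadings and Functions:}
Let $k\in\{0,1,\ldots,K\}$. By the basic conditions, $\bV_k\bSigma_k\bV_k^T$ has exactly $r_k$ nonzero eigenvalues. They are simple, they appear in decreasing order in $\bSigma_k$, and the columns of $\bV_k$ are corresponding unit eigenvectors. Hence $r_k$ and $\bSigma_k$ are determined, and each column of $\bV_k$ is determined up to sign. Changing the sign of a column together with the matching coordinate of $\bdf_k$ preserves \eqref{mean} and \eqref{blocks}, so we may take the loadings to be those of $\theta_0$. For each view $k$, the matrix $(\bV_{0,k},\bV_k)^T$ has independent rows, and \eqref{mean} then has only one solution $(\bdf_0(\bx),\bdf_k(\bx))$. This proves (i).

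\medskip\noindent{\bf Minimal Joint Rank:}
For every $\theta\in\Theta$, the $(1,2)$ block of $\bSigma_\star$ equals $\bV_{0,1}\bSigma_0\bV_{0,2}^T$ and so has rank at most $r_0(\theta)$. For $\theta_0$, Condition A1 makes $\bV_{0,1}$ injective and $\bV_{0,2}^T$ surjective, so this rank is exactly $r_0(\theta_0)$. This proves (ii).
\end{proof}

\end{document}
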